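# The Optimal Accuracy Exponent for Mining Top-k Sequential Patterns in Database Graphs

Claude

*Autonomous unpublished manuscript*

### A Lower Bound and a Matching Method for Acyclic Graphs of Bounded Width

**Abstract.** A database graph stores a transaction database at every vertex, and its paths induce a large number of transaction sequences. Lei, Chu and Wang approximate the top-$k$ patterns of these sequences within additive error $\varepsilon$ from a sample of size proportional to $\varepsilon^{-2}$. The sample must still be mined, and their analysis does not bound that cost. We determine how the running time depends on $\varepsilon$ for acyclic graphs in which at most $w$ vertices can occupy each position of a path. Here $w\ge2$ is fixed and the path length is part of the input. Under the Strong Exponential Time Hypothesis (SETH), for $w\ge3$, no algorithm polynomial in the input size has an exponent of $1/\varepsilon$ below $(w-2)/2$, even for $k=1$ and two items. We give a deterministic method that attains this exponent up to logarithmic factors, for every $k$ and with relative error. It improves on the exponent $(w-1)/2$ of dynamic programming with geometric coresets. We also show that exact mining takes time polynomial in the input size and $k$ for $w=2$, and is NP-hard for $w=3$.

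**Keywords:** Database Graph · Sequential Pattern Mining · Fine-grained Complexity

## 1 Introduction

In a citation network, each paper can be described by a database of topics. A frequent sequential pattern then describes how topics tend to change along a chain of citations. Lei, Chu and Wang (2018) model such data as a *database graph* and pose the problem of finding its top-$k$ patterns of length $l$, called TSPMG. Their method samples transaction sequences and mines the sample. For error $\varepsilon$ and failure probability $\delta$, their sample size is
$$O\!\left(\frac{|I|(l+1)}{a\,\varepsilon^2}\log\frac2\delta\right),$$
where $I$ is the set of items and $a$ is the ratio of the average to the maximum number of sequences on a path.

A natural question is whether the running time can be as good as this sample size, or better. Their \#P-hardness argument does not answer it, since it lets $k$ grow exponentially and concerns exact answers. For $k=1$ and constant $l$, trying all $|I|^{l+1}$ sequences of single items solves the problem. The question is therefore about algorithms that, like the sample size, are polynomial in $l$.

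We answer it for acyclic graphs in terms of their *width* $w$, the largest number of vertices that can occupy one position of a length-$l$ path. Let $N$ be the input size. We make three contributions.

First, we prove a lower bound. Under SETH, for each $w\ge3$ and $\alpha<(w-2)/2$, one pattern within additive error $\varepsilon$ of the best cannot be found in time $N^{O(1)}\varepsilon^{-\alpha}$. The hard graphs have two items and only $O(l)$ paths of length $l$, and all their transactions are written out. On them, the sample size above is just $O(l^2\varepsilon^{-2})$ for constant $\delta$. Thus from width 7 on, that rate cannot be a running time.

Second, we show that the bound is tight. For fixed $w\ge2$, a deterministic method preprocesses the graph in time $\varepsilon^{-(w-2)/2}(N\log(1/\varepsilon))^{O(1)}$. It then lists patterns with polynomial delay, in decreasing order of frequency up to a factor $1-\varepsilon$. Approximating the convex hull of all prefixes would give the exponent $(w-1)/2$. We save one dimension by using a special feature of database graphs: the choice of an item only rescales the vertices of a layer.

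Last, we locate the boundary of exact tractability for acyclic graphs. TSPMG takes time polynomial in $N$ and $k$ at width 2. At width 3 it is NP-hard, even for $k=1$ and two items.

The degree of our polynomial grows with $w$, so we do not propose the method for wide graphs, and we report no experiments.

Section 2 discusses earlier work. Section 3 defines the problem and a baseline. Section 4 proves the lower bounds, Section 5 develops the matching method, and Section 6 concludes.

## 2 Related Work

Our problem is related to sampling for pattern mining, to optimization over matrix products, and to convex approximation.

### 2.1 Sampling for Pattern Mining

Pietracaprina et al. (2010) and Riondato and Upfal (2014) bound the sample size for top-$k$ itemsets. Lei et al. (2018, 2020) do so for database graphs. These bounds do not limit the time needed to mine the sample. Campagna and Pagh (2010) give efficient sampling algorithms for acyclic graphs with one label per vertex. In their setting a path carries one pattern, whereas one transaction sequence can contain exponentially many.

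### 2.2 Most Probable Strings and Matrix Products

The case $k=1$ resembles finding the most probable string of a hidden Markov model. That problem is NP-hard (Casacuberta and de la Higuera 2000; Lyngsø and Pedersen 2002), and Kimelfeld and Ré (2014) prove strong inapproximability for a related ranking problem. These reductions use an unbounded number of states. De la Higuera and Oncina (2011) find the string in time polynomial in the inverse of its probability. Their setting requires a probability distribution on strings, which pattern frequencies do not form.

The closest algorithmic work is by Wu and He (2018), who optimize over products of matrices by maintaining the convex hull of the reachable vectors. They prove NP-hardness in unbounded dimension, and polynomial time for some families of $2\times2$ matrices. However, they do not give an approximation scheme or a lower bound in fixed dimension.

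### 2.3 Convex Approximation and Conditional Lower Bounds

A point set in $\mathbb R^w$ has a subset of size $O(\varepsilon^{-(w-1)/2})$, called an $\varepsilon$-kernel, that preserves all directional widths up to a factor $1-\varepsilon$. This size is optimal and goes back to Dudley (1974) and Bronshtein and Ivanov (1975). Arya, da Fonseca and Mount (2017) compute such kernels in nearly optimal time.

Our tables use Dudley's sampling idea in the parametrization of Minty (1962), which indexes a tangent by the sum of its point and its slope. Storing decisions instead of values is familiar from policy search (Bagnell et al. 2003), and our listing step is that of Lawler (1972). Our SETH bound starts from the Subset Sum bound of Abboud et al. (2019). Our NP-hardness proof adapts the prime encoding used for Subset Product (Garey and Johnson 1979).

## 3 Problem Definition and Baseline

In this section, we fix the notation and describe the method that existing tools provide.

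### 3.1 Problem Definition

A *database graph* is a directed graph in which each vertex $v$ holds a database $\mathcal T_v$. A transaction is a subset of $I$ with its own identifier. Let $c_v(X)$ be the number of transactions of $\mathcal T_v$ that contain $X$, and let $C=\max_v|\mathcal T_v|$. The input size $N$ counts every transaction explicitly, and $l,|I|,C\le N$.

Put $h=l+1$. A *pattern* is a sequence $s=\langle X_1,\dots,X_h\rangle$ of nonempty itemsets. A *transaction sequence* consists of a path with $h$ vertices and one transaction from each of them. Let $D_l$ be the set of these sequences, assumed nonempty. The *count* and *frequency* of $s$ are
$$F(s)=\sum_{\text{paths }v_1,\dots,v_h}\ \prod_{q=1}^h c_{v_q}(X_q),\qquad f(s)=\frac{F(s)}{|D_l|}.$$
A *word* is a sequence of single items. Removing items never lowers a count, so some word is a most frequent pattern.

From now on, graphs are acyclic. The *layer* $V_q$ is the set of vertices that occur at position $q$ of some length-$l$ path. The *width* is $\max_q|V_q|$. The layers are computable in polynomial time.

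**Problem 1 (Approximate TSPMG).** Given the graph, $l$, $k$ and $\varepsilon$, output distinct patterns $s_1,\dots,s_k$. For every $i$ and every pattern $s\notin\{s_1,\dots,s_i\}$, the *additive* version requires $f(s_i)\ge f(s)-\varepsilon$, and the *relative* version requires $f(s_i)\ge(1-\varepsilon)f(s)$.

The case $\varepsilon=0$ is TSPMG. Ranking by estimates of error $\varepsilon/2$, as Lei et al. do, solves the additive version. We prove the lower bound for the additive version and the upper bound for the stronger, relative one.

### 3.2 Baseline

Let $V_0$ consist of a dummy vertex adjacent to all of $V_1$. Let $A_q$ be the adjacency matrix from $V_q$ to $V_{q+1}$. For a word $s$ with $q$ items, define a row vector $x_s$ indexed by $V_q$ through
$$x_\emptyset=(1),\qquad x_{si}=(x_sA_q)\circ c(i),$$
where $\circ$ is the coordinatewise product and $c(i)=(c_v(\{i\}))_{v\in V_{q+1}}$. Every suffix $t=\langle X_{q+1},\dots,X_h\rangle$ has an easily computed vector $y_t\ge0$ such that $F(st)=\langle x_s,y_t\rangle$ for all such $s$.

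For $k=1$, one can extend the words layer by layer and keep only an $(\varepsilon/h)$-kernel of their vectors together with the origin. This combination of Wu and He (2018) with Arya et al. (2017) has accuracy exponent arbitrarily close to $(w-1)/2$. We mention it only for comparison.

## 4 Hardness of the TSPMG Problem

In this section, we show that a graph of width $d+2$ can maintain $d$ numerical registers. Each register will hold one of about $U$ values, and a wrong final value will lower the frequency by about $U^{-2}$. Accuracy $\varepsilon\approx U^{-2}$ thus forces a search among $U^d\approx\varepsilon^{-d/2}$ states.

### 4.1 Register Programs

A *program* has registers $z_1,\dots,z_d$, initially 0, and a multiplier $\lambda$, initially 1. It reads bits $b_1,\dots,b_L$. On reading $b$ at step $i$, it multiplies $\lambda$ by a rational $\lambda_{i,b}>0$ and applies an increasing rational affine map $\phi_{i,b,j}$ to each $z_j$. Its *score* is the final value of $\lambda(1-\sum_j z_j)$.

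A program also specifies an *active register* $j(i)$ for each step, and rational *ceilings* $\zeta_{i,j}\ge0$. We require $\zeta_{0,j}=0$, $\sum_j\zeta_{L,j}<1$, and
$$\phi_{i,b,j}(\zeta_{i-1,j})\le\zeta_{i,j},\quad\text{with equality if } j\ne j(i). \tag{1}$$
The *stay weights* of step $i$ are $\lambda_{i,b}$ and $\lambda_{i,b}\phi'_{i,b,j}$ for $1\le j\le d$, where $\phi'$ is the slope. Its *transfer weight* is $\lambda_{i,b}(\zeta_{i,j}-\phi_{i,b,j}(\zeta_{i-1,j}))$ for $j=j(i)$.

**Lemma 1.** *Every program yields an acyclic database graph with items $\{0,1\}$, $l=2L$, width at most $d+2$, and at most $L+1$ paths of length $l$. A word whose even positions spell $b_1,\dots,b_L$ has frequency equal to the score divided by a number $Z$ independent of the word. If the stay weights are at most $\omega\ge1$ and the transfer weights at most $\omega'$, then $Z\le\omega^L(1+L\omega')$.*

*Proof.* Create hubs $(i,j)$ for $0\le i\le L$ and $0\le j\le d$. Between hub layers $i-1$ and $i$, insert $d+2$ vertices. For each $j$, a stay vertex forms a two-edge path from $(i-1,j)$ to $(i,j)$. A transfer vertex forms a two-edge path from $(i-1,0)$ to $(i,j(i))$. Then delete the hubs $(0,j)$ with $j\ge1$. Every length-$2L$ path starts at $(0,0)$ and is determined by the transfer vertex it uses, if any.

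For each bit, give the inserted vertices the corresponding weights of step $i$, with $\lambda_{i,b}$ on the stay vertex for $j=0$. Give every hub weight 1, except that $(L,0)$ has weight $1-\sum_j\zeta_{L,j}$. The weight of a path is the product of its vertex weights. By (1) and the identity
$$\zeta_{i,j}-\phi(z)=\big(\zeta_{i,j}-\phi(\zeta_{i-1,j})\big)+\phi'\cdot(\zeta_{i-1,j}-z),$$
induction shows that the total weight arriving at $(i,0)$ is the current $\lambda$, and that arriving at $(i,j)$ is $\lambda(\zeta_{i,j}-z_j)$. So the total weight of the full paths is the score.

Let $Q$ be a common denominator of the weights in one layer. A vertex with weights $\omega_0,\omega_1$ receives $Q\min(\omega_0,\omega_1)$ transactions $\{0,1\}$, and $Q|\omega_0-\omega_1|$ transactions containing only the heavier item. Delete it if both weights are zero. Item $b$ then occurs $Q\omega_b$ times among $Q\max(\omega_0,\omega_1)$ transactions. The factors $Q$ cancel in the frequency. Hence $Z$ is the total path weight when each vertex takes its larger weight, which gives the bound. ∎

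The size of this graph is polynomial in $L$, $d$, the weights and the denominators $Q$. We must therefore keep the denominators small.

To *multiply register $j$ by $p$* means to replace $z_j$ by $p(1+z_j)-1$ and $\lambda$ by $p\lambda$. If a run consists only of multiplications, and the factors on register $j$ have product $P_j$, then its score is
$$\Big(\prod_jP_j\Big)\Big(1-\sum_j(P_j-1)\Big). \tag{2}$$

### 4.2 Exact Mining

**Theorem 1.** *TSPMG is NP-hard for $k=1$ on acyclic graphs with two items and width at most 3, when $l$ is part of the input.*

*Proof.* Take an instance of Exact Cover by 3-Sets on $\{1,\dots,n\}$. Let $\pi_1,\dots,\pi_n$ be the first $n$ primes above $4n$, and put $\rho_e=1-1/\pi_e$. These numbers are multiplicatively independent, because in any relation the largest prime involved could not cancel.

Use one register. Step $e\le n$ multiplies it by $1/\rho_e$, whatever the bit. Each 3-set $S$ then has a step that multiplies it by 1 on bit 0 and by $\prod_{e\in S}\rho_e$ on bit 1. The ceilings $\zeta_{i,1}=\min(i,n)/(2n)$ satisfy (1), since $1/\rho_e\le1+1/(4n)$ and the later factors are at most 1. All weights have polynomially bounded numerators and denominators.

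By (2), the score is $1-(1-P_1)^2$. It equals 1 exactly when the selected sets form an exact cover. Lemma 1 completes the reduction. ∎

### 4.3 Precise Choices from Small Databases

The tight bound needs factors far more precise than a small database can encode. We write each factor as a product of coarse ones, and force all the corresponding steps to read the same bit.

**Lemma 2.** *For each integer $R\ge1$ there is a constant $H$ with the following property. Given a sufficiently large integer $m$ and a rational $|x|\le1/m$, one can compute in polynomial time $H$ numbers $p_i$ with $|x-\sum_i\ln p_i|\le m^{-R}$. Each has the form $(1+t/m)^{\pm1}$ for an integer $0\le t\le H\sqrt m$.*

*Proof.* Constants may depend on $R$. The mean value theorem for finite differences gives
$$J_q(u):=\sum_{i=1}^q(-1)^{i+1}\binom qi\ln(1+iu)=(q-1)!\,u^q(1+O(u)).$$
Start with the residual $\rho=x$. While $|\rho|>m^{-R}/2$, write $|\rho|=m^{-e}$ and set $q=\lfloor2e\rfloor$. Since $e\ge1$, we have $1/2\le e/q\le3/4$. The integer
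$$t=\big\lfloor m\,(|\rho|/(q-1)!)^{1/q}\big\rfloor$$
thus lies between $\Omega(m^{1/4})$ and $m^{1/2}$. Hence $J_q(t/m)=|\rho|(1+O(m^{-1/4}))$.

Subtracting $\operatorname{sign}(\rho)J_q(t/m)$ uses fewer than $2^q$ factors and shrinks the residual by at least $m^{1/5}$. So $O(1)$ rounds suffice, and it is enough to evaluate residuals within $m^{-R-1}$. Pad the list with factors 1. ∎

**Lemma 3.** *Divide $L$ steps into blocks of consecutive steps. Give step $i$ a register $j(i)$ and rationals $p_{i,0},p_{i,1}$, where $j(i)=1$ at the first and last step of each block. Let $K\ge L^6$ be a sufficiently large integer, put $\kappa=1/K$, and suppose $|p_{i,b}-1|\le\kappa^3$. Then there is a program with these properties.*

1. *If the input is constant on each block, its score is that of multiplying register $j(i)$ by $p_{i,b_i}$ for $i=1,\dots,L$.*
2. *Every other input has score at most $1-\kappa^2/3$.*
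3. *In Lemma 1, $Z\le2$. Each step has boundedly many distinct weights, each obtained by boundedly many arithmetic operations from $p_{i,0}$, $p_{i,1}$ and integers at most $K$.*

*Proof.* Let $\zeta_{i,j}$ be $2\kappa$ times the number of steps $i'\le i$ with $j(i')=j$, and write $\zeta_i=\zeta_{i,1}$. Call $i$ *interior* if steps $i$ and $i+1$ lie in the same block. For interior $i$, put $r_i=L-i$ and
$$\Lambda_i(z)=\zeta_i+(1+r_i\kappa)(z-\zeta_i+\kappa),\qquad \nu_i=\kappa+r_i\kappa\Big(\frac\kappa2-\zeta_i\Big),\qquad \mu_i=1+\nu_i+\frac{\nu_i^2}2.$$
For all other $i\in\{0,\dots,L\}$, let $\Lambda_i$ be the identity, $\nu_i=0$ and $\mu_i=1$.

On bit $b$, step $i$ applies $\Lambda_{i-1}^{-b}$ to $z_1$, multiplies register $j(i)$ by $p_{i,b}$, and applies $\Lambda_i^{b}$ to $z_1$. It also multiplies $\lambda$ by $(\mu_i/\mu_{i-1})^b$.

*Ceilings.* A multiplication moves a point of $[-1,1]$ by at most $2\kappa^3$, so (1) holds for registers $j\ne1$. If $j(i)\ne1$, then $i-1$ and $i$ are interior and $\zeta_{i-1}=\zeta_i$. The map $\Lambda_i\Lambda_{i-1}^{-1}$ fixes this point, as required.

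If $j(i)=1$, the first map sends $\zeta_{i-1}=\zeta_i-2\kappa$ to itself or to $\zeta_i-3\kappa$. After the multiplication, the point lies in $(\zeta_i-4\kappa,\zeta_i-\kappa)$. After $\Lambda_i^b$, it lies in $(\zeta_i-4\kappa,\zeta_i)$. Thus (1) holds. The transfer weights are $O(\kappa)$ and the stay weights are $1+O(L\kappa)$, which proves property 3.

*Scores.* Put $\sigma_i=b_i-b_{i+1}$ for interior $i$, and $\sigma_i=0$ otherwise. Between consecutive multiplications, $z_1$ undergoes $\Lambda_i^{\sigma_i}$. The extra factors on $\lambda$ have product $\prod_i\mu_i^{\sigma_i}$. This proves property 1.

For interior $i$, $\sigma\in\{-1,0,1\}$ and $|z|=O(L\kappa)$, direct expansion gives
$$\Lambda_i^\sigma(z)=z+\sigma\nu_i+\sigma r_i\kappa\Big(z+\frac{\sigma\kappa}2\Big)+O(L^3\kappa^3). \tag{3}$$
Let $S_i=\sigma_1+\dots+\sigma_i$, and let $z^{(i)}$ be the value of $z_1$ just after $\Lambda_i^{\sigma_i}$. By induction, each increment is $\sigma_i\kappa+O(L^2\kappa^2)$. So $z^{(i)}=\kappa S_i+O(L^3\kappa^2)$. Substituting this into (3) yields, for every $i$,
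$$z^{(i)}-z^{(i-1)}=\sigma_i\nu_i+\tfrac12(L-i)\kappa^2\,(S_i^2-S_{i-1}^2)+O(L^4\kappa^3).$$
Summation by parts gives
$$z^{(L)}=\sum_i\sigma_i\nu_i+\frac{\kappa^2}2\sum_{i<L}S_i^2+O(L^5\kappa^3).$$
Also $\ln\lambda=\sum_i\sigma_i\nu_i+O(L\kappa^3)$, and the other registers have absolute values summing to $O(L\kappa^3)$. Since $1-z\le e^{-z}$, the score is at most
$$\exp\Big(-\frac{\kappa^2}2\sum_{i<L}S_i^2+O(L^5\kappa^3)\Big).$$
If the input changes inside a block, the first nonzero $\sigma_i$ has $i<L$ and $S_i^2=1$. As $L^5\kappa\le K^{-1/6}$, property 2 follows. ∎

### 4.4 Bounding the Running Time from Below

We use SETH in the form that also excludes bounded-error randomized algorithms.

**Theorem 2 (Abboud et al. 2019).** *Under SETH, for every $\epsilon>0$ there is $\delta>0$ such that Subset Sum with $n$ numbers and target $T$ cannot be solved in time $O(T^{1-\epsilon}2^{\delta n})$.*

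**Theorem 3.** *Assume SETH, and fix $w\ge3$, $0\le\alpha<(w-2)/2$ and $\beta\ge0$. No bounded-error algorithm solves the additive version of Problem 1 in time $O(N^\beta\varepsilon^{-\alpha})$, when $l$ is part of the input. This holds even for $k=1$ on acyclic graphs with two items, width at most $w$, and at most $l/2+1$ paths of length $l$.*

*Proof.* Suppose such an algorithm exists. Put $d=w-2$, and take a Subset Sum instance with $n$ numbers, each at most the target $T$.

*Splitting the numbers.* Let $U=\lfloor T^{1/d}\rfloor+1$. Write the numbers in base $U$ as vectors $\mathbf a_1,\dots,\mathbf a_n\in[0,U)^d$. A subset sums to $T$ exactly when its vector sum $\mathbf t\in[0,nU)^d$ satisfies $\sum_jt_jU^{j-1}=T$. There are at most $n^{d-1}$ such vectors, since each coordinate is determined modulo $U$ by the earlier ones, and the last is determined exactly. We test each $\mathbf t$ separately.

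*Parameters.* Let $\gamma>0$ be a constant chosen below. Take $H$ from Lemma 2 with $R=\lceil2+1/\gamma\rceil$, and set
$$L=n(dH+2),\quad K=\max(\lceil T^{\gamma/8}\rceil,L^6,K_0),\quad m=K^8,\quad \Delta=\frac1{mnU},$$
where $K_0$ is a sufficiently large constant. Then $nm^{-R}\le\Delta/(10d)$.

*The program.* For $1\le r\le n$ and $b\in\{0,1\}$, let $\mathbf a_{r,b}=b\,\mathbf a_r$, with $\mathbf t$ subtracted when $r=1$. Every coordinate of $\Delta\mathbf a_{r,b}$ has absolute value at most $1/m$.

Block $r$ begins and ends with a step that multiplies register 1 by 1. In between, it has $H$ steps for each register $j$. On bit $b$, these use the factors that Lemma 2 gives for coordinate $j$ of $\Delta\mathbf a_{r,b}$. The factors are within $HK^{-4}\le K^{-3}$ of 1, so Lemma 3 applies. By its property 3 and Lemma 1, we obtain a graph of size $m^{O(1)}$, where the exponent does not depend on $\gamma$.

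*The gap.* Consider an input that takes the constant value $b_r$ on block $r$. The vector $\mathbf y=(\ln P_j)_j$ satisfies
$$\Big\|\mathbf y-\Delta\Big(\sum_rb_r\mathbf a_r-\mathbf t\Big)\Big\|_1\le\frac\Delta{10},\qquad \|\mathbf y\|_2=O(n/m).$$
By (2), the logarithm of its score is
$$-\tfrac12\sum_jy_j^2-\tfrac12\Big(\sum_jy_j\Big)^2+O(\|\mathbf y\|_2^3).$$
If $\sum_rb_r\mathbf a_r=\mathbf t$, then $\|\mathbf y\|_1\le\Delta/10$ and the score is at least $1-\Delta^2/10$. Otherwise $\|\mathbf y\|_2\ge0.9\Delta$ and the score is at most $1-\Delta^2/3$. By Lemma 3, inputs that are not constant on blocks also score at most $1-\Delta^2/3$.

Run the assumed algorithm with $\varepsilon=\Delta^2/20$. Reduce its output to a word by removing items, and compute the score exactly. If $\mathbf t$ is attainable, then $Z\le2$ shows that this score is at least $1-\Delta^2/5$ whenever the algorithm succeeds. If it is not, the score is at most $1-\Delta^2/3$.

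*Running time.* All the tests together take time $m^{\beta'}T^{2\alpha/d}$, where $\beta'$ depends only on $\alpha$, $\beta$ and $d$. This is $n^{O(1)}T^{2\alpha/d+\beta'\gamma}$. Since $2\alpha<d$, a small enough $\gamma$ contradicts Theorem 2. ∎

## 5 A Matching Table-based Method

The key idea is to store which item to choose instead of storing the value of every prefix. In logarithmic coordinates, two items give two translates of one convex function. Along each line in the direction of translation, one threshold decides between them. After scaling is factored out, these lines form a family of dimension $w-2$.

Two difficulties remain. The table may have only $\varepsilon^{-1/2}$ entries per dimension. Also, it must be built from approximate answers without multiplying their error, since a constant factor per layer would be exponential in $l$.

Throughout, $w\ge2$ is fixed and $0<\varepsilon\le1/2$.

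### 5.1 Building a Threshold Table

We begin with a nested bisection that needs neither continuity nor monotonicity.

**Lemma 4.** *Let $\Gamma$ be a grid of spacing $\theta$ in a box in $\mathbb R^n$, with $n$ fixed and between 2 and $M$ points per side. Let $\Phi:\Gamma\to\mathbb R^n$ satisfy $\Phi_j\le0$ on the lower face and $\Phi_j\ge0$ on the upper face in each direction $j$. With $O(\log^nM)$ evaluations, one can find a distribution on at most $2^n$ grid points $p$ such that*
$$\mathbb E\,\Phi(p)=0,\qquad \mathbb E[p_j\Phi_j(p)]\le\theta\,\mathbb E|\Phi_j(p)|\quad\text{for all }j.$$

*Proof.* The case $n=0$ is trivial. For each value $a$ of the last coordinate, induction gives a distribution on that slice with the required properties for $j<n$. Let $\bar\Phi(a)$ be the mean of $\Phi_n$ under it.

Bisection finds adjacent values with $\bar\Phi(a)\le0\le\bar\Phi(a+\theta)$. Mix their distributions so that $\mathbb E\Phi_n=0$. Mixing preserves the properties for $j<n$. Finally, $\mathbb E[p_n\Phi_n]=\mathbb E[(p_n-a)\Phi_n]\le\theta\,\mathbb E|\Phi_n|$. ∎

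**Lemma 5.** *Fix $d\ge0$. Let $\Psi=\max_s\Psi_s$ be the maximum of finitely many convex functions on $\mathbb R^d\times\mathbb R$. Suppose a probe at $(u,t)$ returns an index $s$ and slopes $g\in[0,1]^d$, $g_0\in[-1,1]$ such that, for all $(u',t')$,*
$$\Psi_s(u',t')\ge\Psi(u,t)-E+\langle g,u'-u\rangle+g_0(t'-t). \tag{4}$$
*Let $B$ and $1/\eta$ be positive integers. With $O((B/\eta)^d\log^{d+1}(2B/\eta))$ probes, one can build a table with the following property. Given $u^*\in[-B,B]^d$, it uses $O(\log^d(2B/\eta))$ look-ups and no probes to return a number $\tau$ and a set $W$ of at most $2^{2d+1}$ indices such that*
$$\max_{s\in W}\Psi_s(u^*,t^*)\ge\Psi(u^*,\tau)-E-2(d+1)\eta^2\quad\text{for all }t^*\in[-B,B]. \tag{5}$$

*Proof.* At $t=B$, replace $g_0$ by $\max(g_0,0)$. At $t=-B$, replace it by $\min(g_0,0)$. Inequality (4) remains true for $|t'|\le B$.

*Construction.* The table is indexed by the points $p$ of the grid of spacing $\eta$ in $[-B-1,B+1]^d$. For each $p$, apply Lemma 4 to the map
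$$(u,t)\mapsto(u+g-p,\ g_0)$$
on $[-B-2,B+2]^d\times[-B,B]$, with spacing $\eta^2/(2B+4)$. The sign conditions hold, and every coordinate of the map has absolute value at most $2B+4$. Store the resulting distribution $\mathcal D_p$ on probes. It satisfies
$$\mathbb E(u+g)=p,\quad \mathbb E g_0=0,\quad \mathbb E\langle u,u+g-p\rangle\le d\eta^2,\quad \mathbb E[tg_0]\le\eta^2. \tag{6}$$

*Query.* Let $\bar u_p$ be the mean of $u$ under $\mathcal D_p$. By (6), $\bar u_p\in p-[0,1]^d$. So Lemma 4 applies to $p\mapsto\bar u_p-u^*$ on the table's grid. Draw $p$ from the resulting distribution and then a probe from $\mathcal D_p$. Let $W$ contain the indices in the support, and let $\tau=\mathbb E t$.

Write $\chi=u-u^*$. Then $\mathbb E\chi=0$, and Lemma 4 with Jensen's inequality gives $\mathbb E[p_j\chi_j]\le\eta\,\mathbb E|\chi_j|$. Using $g=(u+g-p)+p-u$ and (6), we obtain
$$\mathbb E\langle g,\chi\rangle\le d\eta^2+\sum_{j=1}^d\mathbb E\big[\eta|\chi_j|-\chi_j^2\big]\le\tfrac54d\eta^2.$$
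Now average (4) at $(u',t')=(u^*,t^*)$. Convexity gives $\mathbb E\Psi(u,t)\ge\Psi(u^*,\tau)$, and (6) gives $\mathbb E[g_0(t^*-t)]\ge-\eta^2$. Inequality (5) follows. ∎

The coefficient of $E$ in (5) is exactly 1. This is why the errors of successive layers only add.

### 5.2 A Prefix Oracle

We first make all counts positive. Put $\xi=\varepsilon/(4(wC)^h)$ and replace $c_v(X)$ by $\max(c_v(X),\xi)$. Each pattern count rises by at most $\varepsilon/4$, and removing items still never lowers it. The original counts are integers, so relative error $\varepsilon/2$ for the new counts implies relative error $\varepsilon$ for the old ones. We use the new counts from here on. Every entry of every $x_s$ lies in $[\xi^h,(wC)^h]$.

An *oracle $\mathcal O_q$ with error $E_q$* takes a positive rational vector $y$ on $V_q$. It returns a word $s$ with $q$ items whose value $\ln\langle x_s,y\rangle$ is within $E_q$ of the maximum. The oracle $\mathcal O_0$ returns the empty word and has error 0. Set
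$$\eta=\frac1{\big\lceil\sqrt{(4w+12)h/\varepsilon}\,\big\rceil},\qquad B=2\left\lceil\ln\frac{w\,(wC/\xi)^h}{\eta^2}\right\rceil .$$

We now construct $\mathcal O_{q+1}$ from $\mathcal O_q$. For words $s$ with $q$ items and $z\in\mathbb R^{V_{q+1}}$, define
$$\varphi_s(z)=\ln\langle x_sA_q,e^z\rangle,\qquad \varphi=\max_s\varphi_s,$$
where exponentials and logarithms act coordinatewise. These functions are convex, increasing and 1-Lipschitz in the maximum norm. They satisfy $\varphi_s(z+a\mathbf 1)=\varphi_s(z)+a$. For each item $i$, fix a rational vector $\delta_i$ within $\eta^2$ of $\ln c(i)$ in the maximum norm.

**Lemma 6.** *For each pair of items, $O((B/\eta)^{w-2}\log^{w-1}(2B/\eta))$ calls to $\mathcal O_q$ suffice to build a table with the following property. Given a rational $z\in[-B/2,0]^{V_{q+1}}$, and making no oracle call, it names a winner $i^+$ and a loser $i^-$. It also returns a set $W$ of $O(1)$ words with $q+1$ items such that*
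$$\varphi(z+\delta_{i^-})\le\max\Big\{\varphi(z+\delta_{i^+}),\ \max_{si\in W}\varphi_s(z+\delta_i)+E_q+2w\eta^2\Big\}. \tag{7}$$

*Proof.* Let the items be $i,j$, and put $\delta=\delta_j-\delta_i$. If $\delta\ge0$ or $\delta\le0$, the dominating item always wins and $W$ is empty.

Otherwise, let $v^+$ and $v^-$ be coordinates where $\delta$ is largest and smallest. Put $\rho=\delta_{v^+}-\delta_{v^-}$ and $\mathbf e=\delta/\rho$, so that $\|\mathbf e\|_\infty\le1$. Every $z$ has a unique representation
$$z=a\mathbf 1+u+t\,\mathbf e,$$
where $u$ vanishes at $v^+$ and $v^-$. We regard $u$ as a vector of dimension $d=|V_{q+1}|-2$. For $z\in[-B/2,0]^{V_{q+1}}$, we have $|t|\le B/2$ and $\|u\|_\infty\le B$. The term $a$ shifts both sides of (7) equally, so we may ignore it.

Apply Lemma 5 to the functions $\Psi_{sr}(u,t)=\varphi_s(u+t\mathbf e+\delta_r)$, where $r\in\{i,j\}$.

*Probes.* To probe $(u,t)$, choose for each $r$ a positive rational $y$ with $\ln y$ within $\eta^2$ of $u+t\mathbf e+\delta_r$, and call $\mathcal O_q(A_qy)$. Keep the triple $(r,y,s)$ with the larger $\langle x_sA_q,y\rangle$. Then
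$$\varphi_s(\ln y)\ge\Psi(u,t)-E_q-\eta^2.$$
The gradient of $\varphi_s$ at $\ln y$ is the rational probability vector $\pi=((x_sA_q)\circ y)/\langle x_sA_q,y\rangle$. Let $g$ be $\pi$ without the coordinates $v^\pm$, and let $g_0=\langle\pi,\mathbf e\rangle$. Convexity gives (4) for the index $sr$, with $E=E_q+2\eta^2$. The total error in (5) is thus at most $E_q+2w\eta^2$.

*Comparisons.* Given $z$ with coordinates $(u^*,t^*)$, obtain $\tau$ and $W$ from the table. Consider the convex function $\psi(t)=\varphi(u^*+t\mathbf e+\delta_i)$. The values of items $i$ and $j$ are $\psi(t^*)$ and $\psi(t^*+\rho)$, and
$$\Psi(u^*,\tau)=\max\{\psi(\tau),\psi(\tau+\rho)\}.$$
If $t^*\le\tau$, convexity gives $\psi(t^*+\rho)\le\max\{\psi(t^*),\psi(\tau+\rho)\}$, and we let $i$ win. If $t^*>\tau$, it gives $\psi(t^*)\le\max\{\psi(\tau),\psi(t^*+\rho)\}$, and we let $j$ win. In both cases (5) yields (7). ∎

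**Algorithm 1: The oracle $\mathcal O_{q+1}$**

*Input:* A positive rational vector $y$ on $V_{q+1}$.
*Output:* A word with $q+1$ items.

1. Scale $y$ so that its largest entry is 1.
2. Compute a rational $z\in[-B/2,0]^{V_{q+1}}$ within $\eta^2$ of $\max(\ln y,-B/2)$.
3. Run a knockout tournament among the items, using Lemma 6 at $z$. Collect all returned words in a set $W^*$. Let $i^*$ be the final winner.
4. Compute $s=\mathcal O_q\big(A_q(c(i^*)\circ y)\big)$, and add $si^*$ to $W^*$.
5. Return the word $s'\in W^*$ with the largest $\langle x_{s'},y\rangle$.

**Lemma 7.** *Algorithm 1 has error at most $E_q+(2w+6)\eta^2$, and calls $\mathcal O_q$ only once.*

*Proof.* For every word $s'$, we have $\langle x_{s'},y\rangle\ge\xi^h$. Raising the small entries of $y$ to $e^{-B/2}$ adds at most $\eta^2\xi^h$ to this value. Including the two roundings, every word $si$ therefore satisfies
$$\big|\ln\langle x_{si},y\rangle-\varphi_s(z+\delta_i)\big|\le3\eta^2. \tag{8}$$
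Let $M$ be the largest value $\varphi_s(z+\delta_i)$ among the words collected in step 3. Applying (7) along the tournament gives
$$\max_i\varphi(z+\delta_i)\le\max\{\varphi(z+\delta_{i^*}),\ M+E_q+2w\eta^2\}.$$
By (8), the optimal value exceeds the left side by at most $3\eta^2$. The word from step 4 has value at least $\varphi(z+\delta_{i^*})-E_q-3\eta^2$. The best word from step 3 has value at least $M-3\eta^2$. Step 5 takes the better of the two, which proves the bound. ∎

### 5.3 Listing the Top-k Patterns

**Theorem 4.** *Fix $w\ge2$. For acyclic database graphs of width at most $w$ and $0<\varepsilon\le1/2$, a deterministic algorithm solves the relative version of Problem 1 in time*
$$\big(\varepsilon^{-(w-2)/2}+k\big)\cdot\big(N\log(1/\varepsilon)\big)^{O(1)},$$
*where the degree of the polynomial depends only on $w$. After preprocessing, the patterns are listed with delay polynomial in $N$ and $\log(1/\varepsilon)$.*

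*Proof.* Build the oracles in increasing order of $q$. By Lemma 7 and the choice of $\eta$, all have error at most $\varepsilon/2$.

An oracle call descends through at most $h$ layers, with one recursive call and $|I|-1$ comparisons in each. The numbers involved are rationals of polynomial bit length. Indeed, $B$ is polynomial in $N$ and $\log(1/\varepsilon)$, bisection has constant nesting depth, and bit lengths grow only additively along the descent. Logarithms and exponentials are needed only to the stated precision. So a call takes polynomial time. There are at most $h|I|^2$ tables, and $1/\eta=O(\sqrt{h/\varepsilon})$. Lemma 6 now gives the preprocessing time.

For listing, order the items and arrange all suffixes in a tree rooted at the empty suffix. A child either prepends a single item, if fewer than $h$ positions are filled, or adds to the first itemset an item larger than all its members. Each pattern is exactly one node.

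Removing items never lowers a count. Hence a best pattern in the subtree of a suffix $t$ consists of a word followed by $t$. One oracle call on $y_t$ gives a *representative* whose count is at least $e^{-\varepsilon/2}\ge1-\varepsilon/2$ times the best in that subtree.

Keep a priority queue of disjoint subtrees, keyed by the counts of their representatives, and start with the whole tree. Repeatedly remove the top subtree and output its representative. Then insert the subtrees that hang off the path from its root to the representative, including those below the representative. There are at most $2(h+1)|I|$ of them. Only the last node of the path is a pattern, so the queue always partitions the unlisted patterns.

Each output thus has count at least $1-\varepsilon/2$ times that of every unlisted pattern. Returning to the original counts gives the factor $1-\varepsilon$. ∎

**Corollary 1.** *On acyclic database graphs of width at most 2, TSPMG can be solved exactly in time $k\cdot N^{O(1)}$.*

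*Proof.* Apply Theorem 4 with $w=2$ and $\varepsilon=1/(2(2C)^h)$. The running time depends on $\varepsilon$ only through $\log(1/\varepsilon)$, which is polynomial in $N$. Counts are integers at most $(2C)^h$, so $F(s)\ge(1-\varepsilon)F(s')$ implies $F(s)\ge F(s')$. ∎

## 6 Conclusion

We determined the time cost of accuracy for top-$k$ sequential patterns in acyclic database graphs of fixed width $w\ge2$, with the path length part of the input. Under SETH, the optimal exponent of $1/\varepsilon$ is $(w-2)/2$, for both additive and relative error. The $\varepsilon^{-2}$ rate of sampling can therefore be beaten for $w\le5$ and matched up to logarithmic factors for $w=6$. Under SETH it cannot be attained as a running time for $w\ge7$. Exact mining changes from polynomial to NP-hard between widths 2 and 3. The best dependence on the input size remains open, as does the case of simple paths in graphs with cycles, to which only our lower bounds apply.
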